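# The Exact Range of Constant Multi-Step Inertia in a Subgradient Extragradient Method for Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofem, Ali, George and George proposed an anchored subgradient extragradient method for finding a common solution of a pseudomonotone Lipschitz-type equilibrium problem and a quasinonexpansive fixed point problem in a real Hilbert space. Their strong convergence theorem truncates the two inertial terms so that they vanish faster than the anchoring parameter. We allow any number of untruncated constant inertial coefficients $\theta_1,\dots,\theta_r$, of either sign, and determine exactly which choices are safe. We assume the usual weak closedness properties of the bifunction and the mapping, and Mann parameters bounded away from $0$ and $1$. The method converges strongly to the minimum-norm solution, for all such problems, starting points and permitted control sequences, if and only if $\chi(\zeta)=1-\sum_j\theta_j\zeta^j$ satisfies $\chi(\zeta)\ne0$ and $|1-(1-\rho)(1-\zeta)\chi(\zeta)|\le1$ on the unit circle. Here $\rho\in(0,1)$ is an explicit function of the other parameters of the method. We describe the two-step region in closed form. We also show that the supremum of the safe total inertia $\sum_j\theta_j$ is $\rho/(1+\rho)$, and that the one-step limit can be exceeded only with a negative coefficient.

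**2020 Mathematics Subject Classifications:** 65K15, 47J25

**Key Words and Phrases:** Subgradient extragradient method, multi-step inertia, strong convergence, fixed point problem, equilibrium problem, Fejér–Riesz theorem.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g:H\times H\to\mathbb R$. The equilibrium problem (EP) is to

$$\text{find } s\in C \text{ such that } g(s,v)\ge0\quad\forall v\in C. \tag{1}$$

Its solution set is written $EP(g)$. Convex minimization, Nash equilibrium problems and variational inequality problems (VIPs) all have this form [1]. For pseudomonotone $g$, the extragradient method of Tran et al. [2] solves two strongly convex programs over $C$ in each iteration. The subgradient extragradient method solves the second one over a half-space [3, 4]. Self-adaptive step sizes remove the need to know the Lipschitz-type constants of $g$ [4–6].

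Inertial versions of these methods start each iteration from an extrapolated point

$$x_m=s_m+\sum_{j=1}^r\theta_j(s_{m-j+1}-s_{m-j}). \tag{2}$$

For $r=1$, Alvarez and Attouch [7] proved weak convergence of the inertial proximal method when $0\le\theta_1<1/3$. Relaxed versions and equilibrium problems are treated in [8, 9], and longer extrapolations in [10, 11]. For $r=2$, Iyiola and Shehu [12] obtained weak convergence of the proximal method with $0\le\theta_1<1/3$ and a restricted $\theta_2\le0$. A recent two-step method for VIPs is given in [13]. Strong convergence without truncation of the inertial terms is known for some splitting methods with one or two inertial steps [14, 15]. These results give sufficient conditions. We know of no necessary and sufficient condition for a method of extragradient type with two or more inertial steps.

The fixed point problem (FPP) for $T:H\to H$ asks for a point of $F(T)=\{s:Ts=s\}$. Common solutions of EP and FPP are approximated in [4–6]. Recently Ofem et al. [16, Theorem 4] combined two inertial terms, an anchoring factor $1-\beta_m$, a subgradient extragradient step and a Mann step. They proved strong convergence to the minimum-norm common solution. Their inertial terms are truncated to size $o(\beta_m)$, so the theorem treats them like arbitrary errors of that size. It does not say how much inertia the method tolerates, or why the second coefficient should be negative.

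We answer both questions for constant coefficients and every $r$, keeping the other steps of the method. Put $\chi(\zeta)=1-\sum_{j=1}^r\theta_j\zeta^j$, and let $\rho$ be the constant in (8). Under Assumptions 1 and 2 below, which spell out the hypotheses used in the proof in [16], we obtain the following.

* The method converges strongly to the minimum-norm solution if $\chi(\zeta)\ne0$ and $|1-(1-\rho)(1-\zeta)\chi(\zeta)|\le1$ for all $|\zeta|=1$ (Theorem 1). The theorem of [16] is contained in the case $\chi\equiv1$.
* For every other choice of coefficients, the method diverges for some problem in dimension at most three, with suitable starting points and control sequences (Theorem 2).
* For $r=2$ the criterion reduces to explicit inequalities (Corollary 2). A negative second coefficient permits a larger total inertia than any one-step choice, whereas nonnegative further coefficients never do (Theorem 3).

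Several tools are borrowed. Passing from an inequality on the unit circle to a quadratic energy is classical in control theory, and such methods were applied to optimization algorithms by Lessard et al. [17]. The formula for $\rho$ is the composition rule of Yamada and Ogura [18]. Our selection of indices adapts an idea of Maingé [19]. Goujaud et al. [20] used cycles on roots of unity as counterexamples for the heavy-ball method. The work here lies in showing that nothing is lost in the extragradient estimate or in the composition with the Mann step, and in treating the anchor up to the boundary of the region.

Section 2 collects the preliminaries and Section 3 proves the main theorems. Sections 4 and 5 apply them to VIPs and to the choice of inertial parameters. Section 6 gives a numerical example, and Section 7 concludes.

## 2. Preliminaries

For $s,v\in H$ and $\lambda\in\mathbb R$,

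$$\|\lambda s+(1-\lambda)v\|^2=\lambda\|s\|^2+(1-\lambda)\|v\|^2-\lambda(1-\lambda)\|s-v\|^2. \tag{3}$$

Let $D$ be nonempty, closed and convex. We write $P_D$ for the metric projection and $N_D$ for the normal cone. The point $p=P_D(0)$ satisfies $\langle p,u-p\rangle\ge0$ for all $u\in D$.

**Definition 1.** The bifunction $g$ is *pseudomonotone* on $C$ if $g(s,v)\ge0$ implies $g(v,s)\le0$ for $s,v\in C$. It is of *Lipschitz type* if there are $\ell_1,\ell_2>0$ such that

$$g(s,v)+g(v,w)\ge g(s,w)-\ell_1\|s-v\|^2-\ell_2\|v-w\|^2\quad\forall s,v,w\in H. \tag{4}$$

The mapping $T$ is *quasinonexpansive* if $\|Ts-p\|\le\|s-p\|$ for all $s\in H$ and $p\in F(T)$. In that case $F(T)$ is closed and convex. We call $I-T$ *demiclosed at zero* if $s_n\rightharpoonup q$ and $s_n-Ts_n\to0$ imply $q\in F(T)$.

**Lemma 1.** [21] *Let $\varphi:H\to\mathbb R$ be convex and continuous, and let $y$ minimize $\varphi+\frac12\|\cdot-w\|^2$ over $D$. Then $w-z-y\in N_D(y)$ for some $z\in\partial\varphi(y)$, and $\varphi(u)-\varphi(y)\ge\langle w-y,u-y\rangle$ for all $u\in D$.*

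**Lemma 2.** (Fejér–Riesz, see [22]) *A nonnegative real cosine polynomial of degree at most $n$ equals $|h(e^{it})|^2$ for some real polynomial $h$ of degree at most $n$.*

**Lemma 3.** (Kirszbraun [23]) *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 4.** *Let $f(\zeta)=\sum_{j=0}^nf_j\zeta^j$ be a real polynomial of degree $n\ge1$ with $|f|\le1$ on the unit circle. Then there is a quadratic form $V$ on $H^n$ such that $\sqrt V$ is an equivalent norm and, for all $\xi_0,\dots,\xi_n\in H$,*

$$V(\xi_0,\dots,\xi_{n-1})-V(\xi_1,\dots,\xi_n)\le\|\xi_0\|^2-\Big\|\sum_{j=0}^nf_j\xi_j\Big\|^2. \tag{5}$$

*Proof.* Lemma 2 gives a real polynomial $h=\sum_{j=0}^nh_j\zeta^j$ with $|f|^2+|h|^2=1$ on the circle. Thus $\sum_i(f_if_{i+l}+h_ih_{i+l})$ equals $1$ for $l=0$ and $0$ for $l\ge1$. Put

$$F_i=\sum_{j=i}^nf_j\xi_{j-i+1},\qquad G_i=\sum_{j=i}^nh_j\xi_{j-i+1},\qquad V(\xi_1,\dots,\xi_n)=\sum_{i=1}^n\big(\|F_i\|^2+\|G_i\|^2\big).$$

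The map $(\xi_1,\dots,\xi_n)\mapsto(F_n,\dots,F_1)$ is triangular with diagonal entries $f_n\ne0$, so $\sqrt V$ is an equivalent norm. With $F_{n+1}=G_{n+1}=0$ we have

$$\begin{aligned}
&V(\xi_0,\dots,\xi_{n-1})+\Big\|\sum_jf_j\xi_j\Big\|^2+\Big\|\sum_jh_j\xi_j\Big\|^2\\
&\qquad=\sum_{i=0}^n\big(\|f_i\xi_0+F_{i+1}\|^2+\|h_i\xi_0+G_{i+1}\|^2\big)=\|\xi_0\|^2+V(\xi_1,\dots,\xi_n),
\end{aligned}$$

because the coefficient of $\langle\xi_0,\xi_l\rangle$ vanishes for each $l\ge1$. ∎

**Lemma 5.** *Let $\rho_1\in(0,1)$, $\rho_2>0$, $\rho=\rho_1\rho_2/(\rho_1+\rho_2)$ and $\lambda=\rho/\rho_1\in(0,1)$. For points $w,v,s$ within distance $R$ of $p$, put*

$$\begin{aligned}
Q_1&=\|w-p\|^2-\|v-p\|^2-\rho_1\|w-v\|^2,& Q_2&=\|v-p\|^2-\|s-p\|^2-\rho_2\|v-s\|^2,\\
E&=\|w-p\|^2-\|s-p\|^2-\rho\|w-s\|^2,& \nu&=v-(1-\lambda)w-\lambda s.
\end{aligned}$$

*Then*

*(a) $E=Q_1+Q_2+(\rho_1+\rho_2)\|\nu\|^2$;*

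*(b) $\big|Q_1-\lambda E-\lambda(1-\lambda)\|w-s\|^2\big|\le6R\|\nu\|$;*

*(c) $\|\rho s+(1-\rho)w-p\|^2=\|s-p\|^2+(1-\rho)E$.*

*Proof.* Write $v-w=\lambda(s-w)+\nu$ and $s-v=(1-\lambda)(s-w)-\nu$. Since $\rho_1\lambda=\rho_2(1-\lambda)=\rho$, expanding the squares gives (a).

If $\nu=0$, the left side of (b) is zero by (3). Moving $v$ from $(1-\lambda)w+\lambda s$ to its actual position changes $\|v-p\|^2$ by at most $2R\|\nu\|$, and $\|w-v\|^2$ by at most $4R\|\nu\|$. This proves (b). Part (c) follows from (3). ∎

## 3. Main Results

**Assumption 1.** The bifunction $g:H\times H\to\mathbb R$ and the mapping $T:H\to H$ satisfy:

(i) $g$ is pseudomonotone on $C$ and of Lipschitz type, and $g(s,s)=0$ for all $s\in H$;

(ii) $g(s,\cdot)$ is convex and continuous for each $s\in H$;

(iii) if $y_n\in C$, $y_n\rightharpoonup q$ and $\liminf_ng(y_n,u)\ge0$ for every $u\in C$, then $q\in EP(g)$;

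(iv) $T$ is quasinonexpansive and $I-T$ is demiclosed at zero;

(v) $\Omega=EP(g)\cap F(T)\ne\emptyset$.

Condition (iii) holds whenever each $g(\cdot,u)$ is sequentially weakly upper semicontinuous.

**Assumption 2.** Constants $\mu\in(0,1)$, $k\in(0,\frac2{1+\mu})$ and $\alpha\in(0,1)$ are fixed. The control sequences satisfy:

(i) $\beta_m\in(0,1)$, $\beta_m\to0$ and $\sum_m\beta_m=\infty$;

(ii) $\inf_m\alpha_m>0$ and $\alpha_m\le\alpha$;

(iii) $e_m\in H$ and $\|e_m\|/\beta_m\to0$, where $e_m$ may depend on the iterates.

**Algorithm 1.** *Subgradient extragradient algorithm with $r$ inertial steps.*

**Step 0:** Choose $r\ge0$, real numbers $\theta_1,\dots,\theta_r$, a step size $\delta_1>0$ and points $s_{1-r},\dots,s_1\in H$. Set $m=1$.

**Step 1:** Compute $x_m$ by (2) and put $w_m=(1-\beta_m)(x_m+e_m)$.

**Step 2:** Compute
$$y_m=\operatorname{argmin}_{u\in C}\{\delta_mg(w_m,u)+\tfrac12\|u-w_m\|^2\}.$$

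**Step 3:** Take $z_m\in\partial g(w_m,\cdot)(y_m)$ with $w_m-\delta_mz_m-y_m\in N_C(y_m)$. Put $T_m=\{u:\langle w_m-\delta_mz_m-y_m,u-y_m\rangle\le0\}$ and compute
$$v_m=\operatorname{argmin}_{u\in T_m}\{k\delta_mg(y_m,u)+\tfrac12\|u-w_m\|^2\}.$$

**Step 4:** Put $s_{m+1}=(1-\alpha_m)v_m+\alpha_mTv_m$. With $\Delta_m=g(w_m,v_m)-g(w_m,y_m)-g(y_m,v_m)$, set

$$\delta_{m+1}=\begin{cases}\min\Big\{\delta_m,\ \dfrac{\mu(\|w_m-y_m\|^2+\|v_m-y_m\|^2)}{2\Delta_m}\Big\},&\Delta_m>0,\\[2mm] \delta_m,&\text{otherwise.}\end{cases} \tag{6}$$

Increase $m$ by one and return to Step 1.

**Remark 1.** Take $r=0$ and $k\le1$, and let $e_m$ be the sum of the two truncated inertial terms. This gives Algorithm 3 of [16], in the form that its proof uses. That proof needs inertial terms of size $o(\beta_m)$, the value $\delta_m$ in the second branch of (6), a mapping $T$ defined on $H$, the bound $\sup_m\alpha_m<1$, and the passage to the limit in Assumption 1(iii). We have made these requirements explicit. We omit the stopping test $y_m=w_m$, since it does not involve $T$. The wider range of $k$ appears in [6].

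The quadratic

$$q_\mu(\xi)=k(1-\mu)\xi^2-2\xi+2-k(1+\mu) \tag{7}$$

is positive at $0$ and negative at $1$. Let $\rho_1\in(0,1)$ be its smaller root, which is simple, and put

$$\rho_2=\frac{1-\alpha}{\alpha},\qquad\rho=\frac{\rho_1\rho_2}{\rho_1+\rho_2}\in(0,1). \tag{8}$$

We attach three polynomials to the inertial coefficients:

$$\chi(\zeta)=1-\sum_{j=1}^r\theta_j\zeta^j,\qquad a(\zeta)=1+(1-\zeta)\sum_{j=1}^r\theta_j\zeta^{j-1}=\sum_{j=0}^ra_j\zeta^j,$$

$$f(\zeta)=1-(1-\rho)(1-\zeta)\chi(\zeta)=\rho+(1-\rho)\zeta a(\zeta). \tag{9}$$

Then $x_m=\sum_ja_js_{m-j}$, $f(0)=\rho$ and $f(1)=1$.

**Definition 2.** The coefficients $(\theta_1,\dots,\theta_r)$ are *admissible* if

(A) $|f(\zeta)|\le1$ whenever $|\zeta|=1$, and

(B) $\chi(\zeta)\ne0$ whenever $|\zeta|=1$.

For $r=0$ we have $\chi=1$ and $f=\rho+(1-\rho)\zeta$, so both conditions hold.

**Lemma 6.** *If (A) holds, then $\chi$ has no zero in the open unit disc, and $\chi(1)\ge1/(1+\rho)$.*

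*Proof.* By the maximum principle, $|f|<1$ in the open disc, while $f=1$ at every zero of $\chi$. For $0<x<1$, the Schwarz–Pick lemma gives $f(x)\le(\rho+x)/(1+\rho x)$. By (9) this means $\chi(x)\ge1/(1+\rho x)$. Let $x\to1$. ∎

**Lemma 7.** *Under Assumption 1, $\Omega$ is closed and convex, and $\{\delta_m\}$ is nonincreasing with a positive limit.*

*Proof.* By pseudomonotonicity, $EP(g)$ lies in the closed convex set $M=\{p\in C:g(u,p)\le0\ \forall u\in C\}$. Conversely, let $p\in M$. Then (4) gives $g(p,u)\ge-(\ell_1+\ell_2)\|u-p\|^2$ for all $u\in C$. Apply this at $p+t(u-p)$, use convexity and let $t\downarrow0$ to get $g(p,u)\ge0$. Hence $EP(g)=M$, and the first assertion follows.

By (4), the quotient in (6) is at least $\mu/(2\max\{\ell_1,\ell_2\})$. This gives the second assertion. ∎

The next lemma replaces [16, Lemma 4] by an estimate with the best constant.

**Lemma 8.** *Let Assumptions 1 and 2 hold. There are $m_0$, $K_0$ and a summable sequence $\varepsilon_m\in[0,\rho_1]$ such that, for $m\ge m_0$, $p\in EP(g)$ and $u\in C$,*

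$$\|v_m-p\|^2\le\|w_m-p\|^2-(\rho_1-\varepsilon_m)\|w_m-v_m\|^2, \tag{10}$$

$$\|w_m-y_m\|\le K_0\|w_m-v_m\|, \tag{11}$$

$$k\delta_mg(y_m,u)\ge\langle w_m-v_m,u-v_m\rangle-\tfrac12\|w_m-v_m\|^2. \tag{12}$$

*Proof.* Put $\mu_m=\mu\delta_m/\delta_{m+1}$. Lemma 7 gives $\sum_m|\mu_m-\mu|<\infty$. For large $m$ we therefore have $\mu_m\le(1+\mu)/2$ and $k(1+\mu_m)<2$. Let $\rho_{1,m}$ be the smaller root of $q_{\mu_m}$. A simple root depends smoothly on the coefficients, so $\varepsilon_m=|\rho_{1,m}-\rho_1|$ is summable and eventually at most $\rho_1$.

Write
$$X=w_m-y_m,\quad Z=w_m-v_m,\quad Y=2X-Z,\quad \Gamma=\|Z\|^2+2k\delta_mg(y_m,v_m).$$
Since $C\subset T_m$, Lemma 1 gives

$$k\delta_m[g(y_m,u)-g(y_m,v_m)]\ge\langle Z,u-v_m\rangle\quad\forall u\in C. \tag{13}$$

Take first $u=p$, for which $g(y_m,p)\le0$, and then $u=y_m$. We obtain

$$\Gamma\le\|w_m-p\|^2-\|v_m-p\|^2,\qquad\Gamma\le\langle Z,Y\rangle\le\|Z\|\,\|Y\|. \tag{14}$$

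Since $v_m\in T_m$,
$$\delta_m[g(w_m,v_m)-g(w_m,y_m)]\ge\delta_m\langle z_m,v_m-y_m\rangle\ge\langle X,X-Z\rangle.$$
Rule (6) gives $\delta_m\Delta_m\le\frac{\mu_m}2(\|X\|^2+\|X-Z\|^2)$. Subtracting,
$$\delta_mg(y_m,v_m)\ge(1-\mu_m)\langle X,X-Z\rangle-\tfrac{\mu_m}2\|Z\|^2.$$
As $4\langle X,X-Z\rangle=\|Y\|^2-\|Z\|^2$, it follows that

$$2\Gamma\ge k(1-\mu_m)\|Y\|^2+\big(2-k(1+\mu_m)\big)\|Z\|^2. \tag{15}$$

In particular $\Gamma\ge0$, and (13) yields (12).

If $Z=0$, then (14) and (15) force $Y=0$, so (10) and (11) hold. Otherwise they show that $\xi=\|Y\|/\|Z\|$ satisfies $q_{\mu_m}(\xi)\le0$. Hence $\rho_{1,m}\le\xi\le2/(k(1-\mu_m))$. The upper bound gives (11). Inserting the lower bound in (15) gives $\Gamma\ge\rho_{1,m}\|Z\|^2$, and (10) follows from (14). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(\theta_1,\dots,\theta_r)$ be admissible. Then the sequence $\{s_m\}$ of Algorithm 1 converges strongly to $p=P_\Omega(0)$.*

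*Proof.* After dropping trailing zero coefficients, we may assume that $f$ has degree $r+1$. Take $V$ from Lemma 4 and put $V_m=V(s_m-p,\dots,s_{m-r}-p)$. Let $Q_{1,m},Q_{2,m},E_m,\nu_m$ be the quantities of Lemma 5 for $(w,v,s)=(w_m,v_m,s_{m+1})$. Define

$$b_m=x_m-\frac{1-\beta_m}{\beta_m}e_m,\qquad u_m=\rho s_{m+1}+(1-\rho)x_m,$$

$$\Lambda_m=2\langle b_m,u_m-p\rangle-(1-\rho)\beta_m\|b_m\|^2.$$

Then $w_m=x_m-\beta_mb_m$ and $b_m-x_m\to0$. Below, $m\ge m_0$, and $K$ denotes constants independent of $m$.

By (3) and quasinonexpansiveness,
$$\|s_{m+1}-p\|^2\le\|v_m-p\|^2-\frac{1-\alpha_m}{\alpha_m}\|s_{m+1}-v_m\|^2.$$
Thus $Q_{2,m}\ge0$, and with (10) we get $\|s_{m+1}-p\|\le\|v_m-p\|\le\|w_m-p\|$. Consequently

$$x_m,\ b_m,\ w_m,\ v_m,\ s_{m+1},\ u_m\ \text{ have norm at most }K\sqrt{1+V_m}. \tag{16}$$

By (10) and (16), there is a summable sequence $\eta_m\ge0$ with $Q_{1,m}\ge-\eta_m(1+V_m)$. Lemma 5(a) shows that

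$$E_m^+:=E_m+\eta_m(1+V_m)=\big[Q_{1,m}+\eta_m(1+V_m)\big]+Q_{2,m}+(\rho_1+\rho_2)\|\nu_m\|^2 \tag{17}$$

is a sum of three nonnegative terms. Finally put $\pi_m=\prod_{i\ge m}(1+\eta_i)$ and $W_m=\pi_m(1+V_m)$. Note that $\pi_m\ge1$ and $\pi_m\to1$.

**Claim 1:**

$$W_{m+1}\le W_m-(1-\rho)\pi_{m+1}\big(E_m^++\beta_m\Lambda_m\big). \tag{18}$$

By (9), $\sum_jf_j(s_{m+1-j}-p)=u_m-p$. Hence (5) gives
$$V_{m+1}-V_m\le\|s_{m+1}-p\|^2-\|u_m-p\|^2.$$
By Lemma 5(c),
$$\|s_{m+1}-p\|^2=\|u_m-p-(1-\rho)\beta_mb_m\|^2-(1-\rho)E_m=\|u_m-p\|^2-(1-\rho)(E_m+\beta_m\Lambda_m).$$
Therefore $1+V_{m+1}\le(1+\eta_m)(1+V_m)-(1-\rho)(E_m^++\beta_m\Lambda_m)$. Multiplying by $\pi_{m+1}$ gives (18).

**Claim 2:** Let $\mathcal N$ be an infinite set of indices, and let $R_m\ge1$ for $m\in\mathcal N$. Suppose that $W_n\le R_m^2$ for $m_0\le n\le m+1$, and that
$$\limsup_{m\in\mathcal N}\frac{W_{m-l}-W_{m+1}}{R_m^2}\le0\quad\text{for each fixed }l\ge0.$$
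Then, along $\mathcal N$, the points $w_m,v_m,s_{m+1}$ lie within $o(R_m)$ of $s_m$, and

$$\Lambda_m=2\langle s_m,s_m-p\rangle+o(R_m^2),\qquad V_{m+1}\le K\|s_m-p\|^2+o(R_m^2). \tag{19}$$

Fix $l$ and sum (18) from $m-l$ to $m$. On this range $|\Lambda_n|\le KR_m^2$ by (16). Since $\beta_n\to0$, we get $E^+_{m-l}=o(R_m^2)$. By (17) and $\eta_n\to0$, each of $E_{m-l}$, $Q_{1,m-l}$ and $\|\nu_{m-l}\|^2$ is $o(R_m^2)$. Lemma 5(b) now gives

$$\|s_{m-l+1}-w_{m-l}\|=o(R_m),\quad\text{and hence}\quad\|v_{m-l}-w_{m-l}\|=o(R_m). \tag{20}$$

Let $d_n=s_{n+1}-s_n$ for $n\ge1-r$, and $d_n=0$ for smaller $n$. Put $c_n=d_n-\sum_j\theta_jd_{n-j}$. For $n\ge1$,
$$c_n=s_{n+1}-x_n=s_{n+1}-w_n-\beta_nb_n.$$
So $\|c_{m-l}\|=o(R_m)$ for each $l$, and $\|c_n\|\le KR_m$ for all $n\le m$.

By (B) and Lemma 6, $\chi$ has no zero in the closed unit disc. Thus $1/\chi(\zeta)=\sum_{i\ge0}\gamma_i\zeta^i$ with $\sum_i|\gamma_i|<\infty$, and $d_n=\sum_i\gamma_ic_{n-i}$. Dominated convergence gives $\|d_{m-l}\|=o(R_m)$ for each $l$. Together with (20), this places $s_{m+1},\dots,s_{m-r}$ and $x_m,b_m,u_m,w_m,v_m$ within $o(R_m)$ of $s_m$. The estimates (19) follow.

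**Claim 3:** The sequence $\{W_m\}$ is bounded.

Suppose not. Then the set $\mathcal N$ of indices $m$ with $W_{m+1}=\max_{m_0\le n\le m+1}W_n$ is infinite, and $R_m^2:=W_{m+1}\to\infty$ along $\mathcal N$. Claim 2 applies. Since $V_{m+1}/R_m^2\to1$, (19) gives $\|s_m-p\|^2\ge cR_m^2$ for some $c>0$ and all large $m\in\mathcal N$. For large $m\in\mathcal N$ it follows that
$$\Lambda_m=2\|s_m-p\|^2+O(R_m)+o(R_m^2)>0.$$
Then $W_{m+1}<W_m$ by (18), contrary to the definition of $\mathcal N$.

**Claim 4:** $V_m\to0$.

Let $L=\limsup_mW_m$. For every $\varepsilon>0$, infinitely many $m$ satisfy

$$W_{m+1}\ge L-\varepsilon\quad\text{and}\quad W_{m+1}\ge W_m-\varepsilon\beta_m. \tag{21}$$

Otherwise there is $N$ such that, for $m\ge N$, the inequality $W_{m+1}\ge L-\varepsilon$ implies $W_m>W_{m+1}+\varepsilon\beta_m$. Working backwards from any $n>N$ with $W_n\ge L-\varepsilon$ gives $W_N\ge\varepsilon\sum_{m=N}^{n-1}\beta_m$. This is impossible for large $n$.

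Use (21) with $\varepsilon=1,\frac12,\frac13,\dots$, together with (18). We obtain an infinite set $\mathcal N$ along which $W_{m+1}\to L$ and $\limsup\Lambda_m\le0$. By the definition of $L$, Claim 2 applies with $R_m$ constant. Along $\mathcal N$ we therefore have $w_m-s_m\to0$, $v_m-s_m\to0$ and
$$\|Tv_m-v_m\|=\|s_{m+1}-v_m\|/\alpha_m\to0.$$
By (11), (12) and Lemma 7, also $y_m-s_m\to0$ and $\liminf g(y_m,u)\ge0$ for every $u\in C$.

Assumption 1(iii) and (iv) show that every weak cluster point of $\{s_m\}_{m\in\mathcal N}$ lies in $\Omega$. Since $p=P_\Omega(0)$, we get $\liminf_{\mathcal N}\langle p,s_m-p\rangle\ge0$. Now (19) yields
$$2\limsup_{\mathcal N}\|s_m-p\|^2\le\limsup_{\mathcal N}\Lambda_m\le0,$$
and then $V_{m+1}\to0$ along $\mathcal N$. Hence $L=1$. This means that $V_m\to0$, so $s_m\to p$. ∎

We now prove the converse.

**Theorem 2.** *Fix $k,\mu,\alpha$ as in Assumption 2, and fix $\delta_1>0$. Take $\alpha_m\equiv\alpha$ and $e_m\equiv0$.*

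*(a) Suppose that (A) fails. Then there is a problem satisfying Assumption 1, with $H=C=\mathbb R^3$, $g(s,u)=\langle Bs,u-s\rangle$ and $B,T$ Lipschitz continuous, that has the following property. For suitable starting points, $\{s_m\}$ is periodic and nonconstant whenever $\sup_m\beta_m$ is small enough.*

*(b) Suppose that (A) holds and (B) fails. Then, for $H=C=\mathbb R$, $g=0$ and $T=I$, the sequence $\{s_m\}$ diverges for some starting points and some $\{\beta_m\}$ satisfying Assumption 2(i).*

*Proof.* (a) We first choose an orbit and then construct a problem that produces it. Let $\lambda=\rho/\rho_1$.

*The orbit.* The set where $|f|>1$ is a nonempty open subset of the circle. It therefore contains a root of unity $\zeta$ with $(1-\lambda)\zeta a(\zeta)+\lambda\ne0$. The order $N$ of $\zeta$ is at least $2$, because $f(1)=1$. In the Euclidean plane $\mathbb C$, put
$$\omega=1/\zeta,\qquad w'=a(\zeta),\qquad v'=(1-\lambda)w'+\lambda\omega\ne0.$$
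Apply Lemma 5 to $(w,v,s)=(w',v',\omega)$ with reference point $0$. Here $\nu=0$. Part (c) gives $(1-\rho)E=|f(\zeta)|^2-1>0$. Parts (a) and (b) then give $Q_1+Q_2>0$ and $Q_1>0$. Choose $\gamma$ with $-Q_2<\gamma<Q_1$.

For $\eta>0$, define points of $\mathbb C\times\mathbb R$ by
$$\bar s_m=(\omega^m,0),\quad\bar w_m=(w'\omega^m,0),\quad\bar v_m=(v'\omega^m,-\eta),\quad p=\Big(0,\frac{\gamma}{2\eta}\Big).$$
Then $\bar w_m=\sum_ja_j\bar s_{m-j}$. Fix $\eta$ so small that

$$\|\bar w_m-p\|^2-\|\bar v_m-p\|^2-\rho_1\|\bar w_m-\bar v_m\|^2=Q_1-\gamma-(1+\rho_1)\eta^2>0, \tag{22}$$

$$\|\bar v_m-p\|^2-\|\bar s_{m+1}-p\|^2-\rho_2\|\bar v_m-\bar s_{m+1}\|^2=Q_2+\gamma+(1-\rho_2)\eta^2>0. \tag{23}$$

The third coordinate has thus transferred the amount $\gamma$ from one inequality to the other.

*The mapping $T$.* Let $S_m(v)=v+(\bar s_{m+1}-v)/\alpha$. By (3) and (23), the inequality $\|S_m(v)-p\|<\|v-p\|$ holds at $v=\bar v_m$, and hence on a ball around $\bar v_m$. The points $\bar v_1,\dots,\bar v_N$ are distinct, so we may take these balls disjoint. None of them contains $p$. Choose Lipschitz functions $\kappa_m:\mathbb R^3\to[0,1]$ supported in these balls and equal to $1$ near $\bar v_m$. Put
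$$Tv=p+\sum_{m=1}^N\kappa_m(v)\big(S_m(v)-p\big).$$
Then $T$ is Lipschitz, $Tp=p$, and $\|Tv-p\|<\|v-p\|$ for $v\ne p$. So $T$ is quasinonexpansive with $F(T)=\{p\}$. Moreover,

$$(1-\alpha)v+\alpha Tv=\bar s_{m+1}\quad\text{for all $v$ near }\bar v_m. \tag{24}$$

*The operator $B$.* For $\xi\in(\rho_1,1)$ put
$$\tau=\frac{1+\xi}2,\qquad Z_m=\bar w_m-\bar v_m,\qquad \bar y_m=\bar w_m-\tau Z_m,$$
and likewise $Z'=w'-v'$ and $y'=w'-\tau Z'$. As $\xi\downarrow\rho_1$, the number $2\langle Z_m,\bar y_m-p\rangle$ tends to the quantity in (22), and $2\langle Z',y'\rangle$ tends to $Q_1$. Fix $\xi$ so that both are positive. Then

$$\langle Z_m,\bar y_m-p\rangle>0,\qquad\langle Z_m-Z_n,\bar y_m-\bar y_n\rangle=|\omega^m-\omega^n|^2\langle Z',y'\rangle>0 \tag{25}$$

whenever $m\not\equiv n\pmod N$.

For small $\varepsilon>0$, prescribe
$$Ap=0,\qquad A\bar y_m=Z_m,\qquad A\bar w_m=(1+\varepsilon)Z_m\qquad(1\le m\le N).$$
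We check that $\langle Ax-Ax',x-x'\rangle>0$ for each pair of these $2N+1$ points. This also shows that the points are distinct.

* For $(\bar y_m,p)$, $(\bar w_m,p)$, $(\bar y_m,\bar y_n)$ and $(\bar w_m,\bar w_n)$, it follows from (25) and $\bar w_m=\bar y_m+\tau Z_m$.
* For $(\bar w_m,\bar y_m)$, the product is $\varepsilon\tau\|Z_m\|^2>0$.
* For $(\bar w_m,\bar y_n)$ with $m\ne n$, its value at $\varepsilon=0$ is $\langle Z_m-Z_n,\bar y_m-\bar y_n\rangle+\tau\langle Z_m-Z_n,Z_m\rangle$. This is positive because $\|Z_m\|=\|Z_n\|$, and it stays positive for small $\varepsilon$.

The set is finite, so $I-cA$ is nonexpansive on it for some $c>0$. By Lemma 3, $A$ extends to a monotone Lipschitz operator on $\mathbb R^3$. Choose a positive Lipschitz function $\phi$, constant outside a compact set, with
$$\phi(\bar w_m)=\frac{\tau}{(1+\varepsilon)\delta_1},\qquad\phi(\bar y_m)=\frac1{k\delta_1}.$$
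Then $B=\phi A$ is Lipschitz and $Bp=0$. It is pseudomonotone, being a pointwise positive multiple of a monotone operator. Since $B$ and $T$ are continuous and the dimension is finite, Assumption 1 holds, with $\Omega=\{p\}$.

*The iteration.* From the point $\bar w_m$ with step size $\delta_1$, Steps 2 and 3 produce
$$\bar w_m-\delta_1B\bar w_m=\bar y_m,\qquad \bar w_m-k\delta_1B\bar y_m=\bar v_m.$$
At these points,
$$\begin{aligned}
\delta_1\Delta_m-\frac\mu2\big(\|\bar w_m-\bar y_m\|^2+\|\bar v_m-\bar y_m\|^2\big)
&=\Big[\Big(\tau-\frac1k\Big)(\tau-1)-\frac\mu2\big(\tau^2+(1-\tau)^2\big)\Big]\|Z_m\|^2\\
&=\frac{q_\mu(\xi)}{4k}\|Z_m\|^2<0.
\end{aligned}$$
By continuity and periodicity, there is $\bar\beta>0$ with the following property. If $\bar w_m$ is replaced by $(1-\beta)\bar w_m$ with $0\le\beta\le\bar\beta$, then this strict inequality persists, and the output of Step 3 stays in the neighbourhood in (24).

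Start from $\bar s_{1-r},\dots,\bar s_1$ and let $\sup_m\beta_m\le\bar\beta$. By induction, $\delta_m=\delta_1$ and $s_m=\bar s_m$ for all $m$.

(b) Let $\chi(e^{it})=0$. Lemma 6 shows that $e^{it}\ne1$. Since $1-\zeta a(\zeta)=(1-\zeta)\chi(\zeta)$, the sequence $\bar s_m=1-\cos mt$ satisfies $\bar s_{m+1}=\sum_ja_j\bar s_{m-j}$. It has $\liminf_m\bar s_m=0$ and $L:=\limsup_m\bar s_m>0$.

For the given problem, the algorithm reads $s_{m+1}=(1-\beta_m)x_m$. Take $V$ from Lemma 4, after dropping trailing zero coefficients. Since $|s_{m+1}|\le|\rho s_{m+1}+(1-\rho)x_m|$, inequality (5) shows that each step is a linear map of $(s_m,\dots,s_{m-r})$ that does not increase the norm $\sqrt V$. The sequence $\bar s_m$ satisfies this recursion up to the error $\beta_m\bar s_{m+1}$. Starting from $\bar s_{1-r},\dots,\bar s_1$, we obtain
$$\sup_m|s_m-\bar s_m|\le K\sum_m\beta_m\bar s_{m+1},$$
where $K$ depends only on $V$.

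Choose $m_1<m_2<\cdots$ with $\bar s_{m_i+1}\le2^{-i}$. Put $\beta_{m_i}=c/i$, and $\beta_m=c2^{-m}$ for all other $m$. For small $c>0$, Assumption 2(i) holds and $\sup_m|s_m-\bar s_m|<L/2$. Hence $\{s_m\}$ diverges. ∎

## 4. Application to Variational Inequality Problem

For $B:H\to H$, let $VI(C,B)$ be the set of $s\in C$ with $\langle Bs,u-s\rangle\ge0$ for all $u\in C$. With $g(s,u)=\langle Bs,u-s\rangle$, Algorithm 1 has $z_m=Bw_m$ and

$$y_m=P_C(w_m-\delta_mBw_m),\quad v_m=P_{T_m}(w_m-k\delta_mBy_m),\quad\Delta_m=\langle Bw_m-By_m,v_m-y_m\rangle.$$

**Corollary 1.** *Fix $k,\mu,\alpha$ as in Assumption 2. Consider the problems in which $B$ is pseudomonotone on $H$, Lipschitz and sequentially weakly continuous, $T$ satisfies Assumption 1(iv), and $\Omega=VI(C,B)\cap F(T)\ne\emptyset$. Algorithm 1 converges strongly to $P_\Omega(0)$ for all these problems, all starting data and all control sequences in Assumption 2 if and only if $(\theta_1,\dots,\theta_r)$ is admissible.*

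*Proof.* The examples of Theorem 2 belong to this class, which proves necessity.

For sufficiency only Assumption 1(iii) needs checking, and we recall the standard argument. Let $y_n\rightharpoonup q$ be as in that condition. We may assume $Bq\ne0$, so that $\liminf_n\|By_n\|>0$. Given $u\in C$, choose $\varepsilon_n\to0$ with $\langle By_n,u-y_n\rangle+\varepsilon_n\ge0$, and put $u_n=u+\varepsilon_nBy_n/\|By_n\|^2$. Then $u_n\to u$ and $\langle By_n,u_n-y_n\rangle\ge0$. Pseudomonotonicity gives $\langle Bu_n,u_n-y_n\rangle\ge0$, and in the limit $\langle Bu,u-q\rangle\ge0$. By the proof of Lemma 7, $q\in VI(C,B)$. ∎

## 5. Application to the Choice of Inertial Parameters

Let $D_j(t)=1+2\sum_{l=1}^j\cos lt$. For $\zeta=e^{it}$ we have $2\operatorname{Re}((1-\zeta)\zeta^j)=|1-\zeta|^2D_j(t)$. Hence $1-|f(\zeta)|^2=(1-\rho)|1-\zeta|^2\,\Pi(t)$, where

$$\Pi(t)=1-\sum_{j=1}^r\theta_jD_j(t)-(1-\rho)|\chi(e^{it})|^2. \tag{26}$$

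Thus (A) says that $\Pi\ge0$.

**Corollary 2.** *Let $r=2$ and $(\theta_1,\theta_2)=(\psi,\theta)$. Put*
$$A_2=-4\rho\theta,\quad A_1=\rho\psi(1-\theta)+\theta(1+\psi),\quad A_0=\rho\big((1+\theta)^2+\psi^2\big)-\psi-\theta-\psi^2-\theta^2.$$
*Then $(\psi,\theta)$ is admissible if and only if $(\psi,\theta)\ne(-1,-1)$ and*

*(i) $(\psi+\theta)^2+\psi+3\theta\le\rho(1-\psi-\theta)^2$;*

*(ii) $-1<\psi-\theta\le\rho/(1-\rho)$;*

*(iii) $A_1^2\le A_0A_2$ whenever $|A_1|<A_2$.*

*Proof.* With $c=\cos t$, formula (26) becomes $\Pi=A_2c^2-2A_1c+A_0$. Nonnegativity at $c=1$ is (i). At $c=-1$ the value is $(1+\psi-\theta)(\rho-(1-\rho)(\psi-\theta))$, which gives (ii) with both inequalities weak. Condition (iii) covers an interior minimum.

Now assume (A). Then $\chi(1)>0$, and $\chi(-1)=0$ exactly when $\psi-\theta=-1$. Nonreal zeros on the circle occur exactly when $\theta=-1$ and $|\psi|<2$. In that case $\Pi=\rho(\psi-2c)^2-(1+\psi)(\psi-2c)$, which changes sign unless $\psi=-1$. ∎

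We call $\sigma=\sum_j\theta_j=1-\chi(1)$ the *total inertia*. Its role is visible in the scalar model $s_{m+1}=(1-\varepsilon)x_m$, whose characteristic root near $1$ is $1-\varepsilon/(1-\sigma)+O(\varepsilon^2)$. A larger $\sigma$ thus speeds up a slow linear mode. We make no claim about worst-case rates.

**Theorem 3.** *Let $\sigma_1$ be the positive root of $\sigma(1+\sigma)=\rho(1-\sigma)^2$.*

*(a) For $r=1$, the admissible range is $-1<\theta_1\le\sigma_1$.*

*(b) Admissible coefficients with $\theta_j\ge0$ for all $j\ge2$ satisfy $\sigma\le\sigma_1$.*

*(c) There are admissible pairs with $\theta_1>0>\theta_2$ and $\sigma>\sigma_1$.*

*(d) The supremum of $\sigma$ over all $r$ and all admissible coefficients is $\rho/(1+\rho)$.*

*Proof.* Part (a) is Corollary 2 with $\theta=0$, since $\sigma_1<\rho$.

For (b), formula (26) gives
$$0\le\Pi(0)=\rho(1-\sigma)^2-\sigma(1+\sigma)-2\sum_j(j-1)\theta_j.$$

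For (c), take $\theta_2=-\varepsilon$ and $\sigma=\sigma_1+\varepsilon^2$. As a function of $c=\cos t$, $\Pi$ has the value $2\varepsilon+O(\varepsilon^2)$ at $c=1$, and derivative $-2\rho\sigma_1+O(\varepsilon)$ on $[-1,1]$. For small $\varepsilon>0$ it is therefore positive. Condition (B) holds by continuity.

The upper bound in (d) is Lemma 6. For the lower bound, fix $0<\gamma<\rho$ and take $\chi(\zeta)=\sum_{j=0}^r(-\gamma\zeta)^j$. Its zeros have modulus $1/\gamma$, so (B) holds. Since $|D_j|\le2j+1$, the function $\Pi$ converges uniformly as $r\to\infty$. For $\zeta=e^{it}\ne1$ its limit is
$$\frac{2}{|1-\zeta|^2}\operatorname{Re}\frac{1-\zeta}{1+\gamma\zeta}-\frac{1-\rho}{|1+\gamma\zeta|^2}=\frac{\rho-\gamma}{|1+\gamma\zeta|^2}\ge\frac{\rho-\gamma}4.$$
So the coefficients are admissible for large $r$, and $\sigma\to\gamma/(1+\gamma)$. Let $\gamma\uparrow\rho$. ∎

The equation for $\sigma_1$ is familiar from the sufficient conditions for one-step inertia in [7, 8]. Its root tends to $1/3$ as $\rho\to1$. Parts (b) and (c) give a reason for the sign pattern chosen in [12, 16].

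## 6. Numerical Example

**Example 1.** Take $k=1/2$, $\mu=7/13$ and $\alpha=1/3$. Then $\rho_1=2/3$, $\rho_2=2$ and $\rho=1/2$. The one-step limit is $\sigma_1=\sqrt5-2\approx0.236$, and the supremum over all $r$ is $1/3$. Table 1 evaluates the criterion for four pairs. The entries come from Corollary 2, not from simulations.

Table 1: The criterion for $\rho=1/2$.

| $(\psi,\theta)$ | $\sigma$ | $\Pi$, with $c=\cos t$ | Minimum of $\Pi$ (rounded) | Admissible |
|---|---|---|---|---|
| $(0.23,\ 0)$ | $0.23$ | $-0.23c+0.24355$ | $0.014$ | yes |
| $(0.28,\ 0)$ | $0.28$ | $-0.28c+0.1808$ | $-0.099$ | no |
| $(0.35,\ -0.07)$ | $0.28$ | $0.14c^2-0.1855c+0.0863$ | $0.025$ | yes |
| $(0.40,\ -0.10)$ | $0.30$ | $0.2c^2-0.16c+0.015$ | $-0.017$ | no |

The second and third rows have the same total inertia, but only the two-step choice is safe. The last row satisfies (i) and (ii) of Corollary 2 and fails only (iii). There $\Pi(\pi/3)=-0.015$, and the construction in Theorem 2 gives an orbit of period six.

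## 7. Conclusion

Under Assumptions 1 and 2, conditions (A) and (B) describe exactly the constant inertial coefficients for which the anchored subgradient extragradient method always converges strongly. The result holds for any number of inertial steps, includes the boundary cases, and contains the convergence theorem of [16] in the form described in Remark 1. The necessity statement concerns the whole class of problems, so a particular problem may tolerate more inertia. We have not determined the exact region for variable coefficients, or for the smaller class of monotone bifunctions and nonexpansive mappings.

## References

[1] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, 63:123–145, 1994.

[2] D. Q. Tran, M. L. Dung, and V. H. Nguyen. Extragradient algorithms extended to equilibrium problems. *Optimization*, 57:749–776, 2008.

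[3] S. I. Lyashko, V. V. Semenov, and T. A. Voitova. Low-cost modification of Korpelevich's methods for monotone equilibrium problems. *Cybernetics and Systems Analysis*, 47:631–639, 2011.

[4] J. Yang and H. Liu. The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. *Optimization Letters*, 14:1803–1816, 2020.

[5] Z. Xie, G. Cai, and B. Tan. Inertial subgradient extragradient method for solving pseudomonotone equilibrium problems and fixed point problems in Hilbert spaces. *Optimization*, 73:1329–1354, 2024.

[6] B. Tan, S. Y. Cho, and J.-C. Yao. Accelerated inertial subgradient extragradient algorithms with non-monotonic step sizes for equilibrium problems and fixed point problems. *Journal of Nonlinear and Variational Analysis*, 6:89–122, 2022.

[7] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9:3–11, 2001.

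[8] H. Attouch and A. Cabot. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Mathematical Programming*, 184:243–287, 2020.

[9] Y. Shehu, O. S. Iyiola, D. V. Thong, and N. T. C. Van. An inertial subgradient extragradient algorithm extended to pseudomonotone equilibrium problems. *Mathematical Methods of Operations Research*, 93:213–242, 2021.

[10] P. L. Combettes and L. E. Glaudin. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM Journal on Optimization*, 27:2356–2380, 2017.

[11] Q. L. Dong, J. Z. Huang, X. H. Li, Y. J. Cho, and T. M. Rassias. MiKM: multi-step inertial Krasnosel'skii–Mann algorithm and its applications. *Journal of Global Optimization*, 73:801–824, 2019.

[12] O. S. Iyiola and Y. Shehu. Convergence results of two-step inertial proximal point algorithm. *Applied Numerical Mathematics*, 182:57–75, 2022.

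[13] J.-W. Peng, J.-J. Luo, and A. Adamu. A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370, 2026.

[14] C. Izuchukwu, M. Aphane, and K. O. Aremu. Two-step inertial forward–reflected–anchored–backward splitting algorithm for solving monotone inclusion problems. *Computational and Applied Mathematics*, 42, 2023.

[15] Y. Yao, A. Adamu, and Y. Shehu. Strongly convergent inertial forward-backward-forward algorithm without on-line rule for variational inequalities. *Acta Mathematica Scientia*, 44:551–566, 2024.

[16] A. E. Ofem, Z. Ali, R. George, and J. S. George. A relaxed two-inertial subgradient extragradient method for solving equilibrium and fixed point problems with applications. *European Journal of Pure and Applied Mathematics*, 19(1):7277, 2026.

[17] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26:57–95, 2016.

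[18] I. Yamada and N. Ogura. Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. *Numerical Functional Analysis and Optimization*, 25:619–655, 2004.

[19] P.-E. Maingé. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Analysis*, 16:899–912, 2008.

[20] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[21] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[22] G. Szegő. *Orthogonal Polynomials*, Section 1.2. American Mathematical Society, fourth edition, 1975.

[23] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.
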